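# How Many Modalities Do Agentive Permissions Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi's logic of agentive permissions has four mutually undefinable modalities for each of $n$ agents. This paper shows that three agent-indexed modalities express the same language, and two cannot. Without indexing by agents, the least number of unary modalities is exactly $\lceil 3n/2\rceil+1$, and we also characterise all possible lists of arities. The least number of unary modalities returns to $4n$ under any one of three requirements: each is monotone or antitone; the original modalities have definitions that use their argument once; or the translation is subexponential and each new modality is a Boolean combination of the original ones applied to the argument and its negation.

## 1 Introduction

Two farms pump water from one well, which runs dry if they take more than 10 tonnes a day in total. The second farm may take anything up to 4 tonnes. By taking 5 tonnes, the first farm ***ensures*** that the well lasts. By taking 8 tonnes, it only ***admits*** this outcome. An inspector who studies the licence of the first farm carries a form with four questions:

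- ($\mathsf{WA}$) Does some permitted action admit the outcome?
- ($\mathsf{WE}$) Does some permitted action ensure the outcome?
- ($\mathsf{SE}$) Are all actions that ensure the outcome permitted?
- ($\mathsf{SA}$) Are all actions that admit the outcome permitted?

These are the agentive permissions of Shi [2024], who proved that none of them is definable through the other three. Thus, no question can be deleted from the form.

The form is nevertheless wasteful. Whenever the second question is answered "yes", so is the first. In that case, the first line could be used to ask something else. Moreover, the inspector can ask every question twice, about the well lasting and about the well running dry. This suggests that a shorter form might be obtained by *rewriting* the questions.

We determine exactly how short the form can be. For $n\ge1$ agents, with Boolean connectives available for free, the answers are as follows.

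| Requirement on the unary modalities | Least number | Result |
|---|---|---|
| Indexed by agents | 3 per agent | Theorem 1 |
| None | $\lceil 3n/2\rceil+1$ | Theorem 2 |
| Each is monotone or antitone | $4n$ | Theorem 4 |
| Definitions use their argument once | $4n$ | Theorem 5 |
| One-step, with a subexponential translation | $4n$ | Corollary 1 |

Here, a ***one-step*** modality is a Boolean combination of Shi's modalities applied to the argument and its negation. The first four lower bounds cover every operator that is invariant under morphisms (Definition 3), whatever its modal depth and whether or not Shi's language defines it.

Our contribution has three parts. First, we show that the four modalities are not a smallest basis, and we find all lists of arities that a basis can have (Section 4). Second, we show that they are a smallest basis among *all* weak and strong permissions, that is, among all monotone and antitone modalities (Section 5). This strengthens Shi's undefinability theorems. Third, we show what smaller bases cost in formula size (Section 6). In particular, a finite one-step basis that avoids an exponential blow-up must contain each of the $4n$ modalities, up to negations and up to its behaviour in states where some agent has no forbidden action.

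## 2 Literature Review

The closest work is [Shi, 2024]. Its undefinability proofs use truth set algebras [Knight *et al.*, 2022]: one exhibits a model and a family of truth sets closed under a given list of operators. Our lower bounds in Sections 4 and 5 also use very small algebras of truth sets. Since the competing operators are not given in advance, we compare their behaviour across many models.

Reducing the number of primitives is an old theme. Massey [1966] gave modal analogues of the Sheffer stroke. Thomason [1977] treated connectives as families of set operations indexed by frames, as we do. Bezhanishvili *et al.* [2026] survey the work, begun by Kuznetsov and Raţă, on languages generated by arbitrary modal formulae. Simulations of several modalities by one [Kracht and Wolter, 1999] change the models, whereas we keep them fixed. We know of no earlier bounds on the size of an arbitrary basis for agentive permissions.

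Two of our tools have known counterparts. Describing a one-step modality by a set of two-valued patterns follows Schröder's [2008] description of predicate liftings. Section 5 reduces to a question about injective monotone maps into a Boolean lattice, which Alon and Hod [2009] and Pálvölgyi [2016] studied in other settings.

Exponential gaps between equally expressive modal languages were proved by French *et al.* [2013], Schnoor [2014], and Berkholz *et al.* [2025]. Schnoor's Theorem 4.2 is the nearest to our Theorem 6. It says that, among boxes for Boolean combinations of accessibility relations, a definable box that is not primitive has exponential cost. We borrow his idea of bounding the share of models that one branch of a formula can handle. Our competing operators need not be normal or even monotone.

## 3 Syntax and Semantics

We fix a set $\mathcal A$ of $n\ge1$ agents, where $n$ is finite, and infinitely many propositional variables. The first two definitions restate Shi's semantics.

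**Definition 1.** A ***frame*** consists of a set $S$ of states and, for each state $s$:

1. sets $\varnothing\ne D_a^s\subseteq\Delta_a^s$ of permitted and available actions for each agent $a$;
2. a nonempty set $M_s(\delta)\subseteq S$ of outcomes for each profile $\delta\in\prod_a\Delta_a^s$.

A ***transition system*** is a frame with a valuation $\pi$ of the variables.

Actions in $\Delta_a^s\setminus D_a^s$ are *forbidden*. An action *ensures* a set $X$ if all outcomes of all profiles containing it are in $X$. It *admits* $X$ if at least one such outcome is in $X$. The language $\Phi$ is given by
$$\varphi::=p\mid\top\mid\neg\varphi\mid\varphi\vee\varphi\mid\mathsf{WA}_a\varphi\mid\mathsf{WE}_a\varphi\mid\mathsf{SE}_a\varphi\mid\mathsf{SA}_a\varphi .$$

**Definition 2.** The truth set $[\![\varphi]\!]$ has the usual Boolean clauses, with $[\![p]\!]=\pi(p)$. In a state:

1. $\mathsf{WA}_a\varphi$ (respectively, $\mathsf{WE}_a\varphi$) holds if some permitted action of $a$ admits (ensures) $[\![\varphi]\!]$;
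2. $\mathsf{SA}_a\varphi$ (respectively, $\mathsf{SE}_a\varphi$) holds if no forbidden action of $a$ admits (ensures) $[\![\varphi]\!]$.

Formulae are *equivalent*, written $\equiv$, if their truth sets agree in every transition system.

### 3.1 Connectives and Bases

For the lower bounds, we allow a wide range of new operators. A *morphism* $h:F\to F'$ is a map on states such that $s$ and $h(s)$ have the same available and permitted actions, and $h(M_s(\delta))=M'_{h(s)}(\delta)$ for each profile $\delta$.

**Definition 3.** A ***connective*** $C$ of arity $r\ge0$ assigns to each frame $F$ an operation $C^F:(2^S)^r\to2^S$ such that, for each morphism $h:F\to F'$,
$$C^F(h^{-1}X_1,\dots,h^{-1}X_r)=h^{-1}C^{F'}(X_1,\dots,X_r).$$
A ***modality*** is a unary connective.

An action ensures $h^{-1}X$ in state $s$ exactly when it ensures $X$ in state $h(s)$. Hence, each formula $\varphi(p_1,\dots,p_r)\in\Phi$ defines a connective. Operators from outside $\Phi$, such as coalition modalities, qualify too.

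**Definition 4.** For a collection $B$ of connectives, *$B$-formulae* are built from variables using $\top,\neg,\vee$, and the members of $B$. The collection is ***adequate*** if each formula in $\Phi$ is equivalent to a $B$-formula. It is a ***basis*** if, in addition, its members are defined by formulae in $\Phi$.

By substitution, $B$ is adequate as soon as it expresses each of Shi's $4n$ modalities applied to $p$.

### 3.2 Patterns

We now describe what Shi's modalities can see of a set $X$ from one state. The *value* of an action is $1$ if it ensures $X$, $0$ if it ensures the complement of $X$, and $\frac12$ otherwise. Each agent $a$ has two *classes* of actions: the permitted class $(a,+)$ and the forbidden class $(a,-)$. The agent is *regulated* in the state if its forbidden class is nonempty.

**Definition 5.** The ***pattern*** of $X$ in a state assigns to each nonempty class $c$ the interval $[\mathrm{lo}_c,\mathrm{hi}_c]$ whose *endpoints* are the least and the greatest value of an action in $c$.

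Let $T_R$ be the set of patterns that occur when $R$ is the set of regulated agents, and let $T=T_{\mathcal A}$. By $\mathbf 1_R\in T_R$ we denote the pattern with all endpoints equal to $1$. If $X$ has pattern $\tau$, then its complement has the *mirror* pattern $\bar\tau$, in which each interval $[l,h]$ is replaced by $[1-h,1-l]$.

Write $\mathsf A_c,\mathsf E_c$ for $\mathsf{WA}_a,\mathsf{WE}_a$ if $c=(a,+)$, and for $\neg\mathsf{SA}_a,\neg\mathsf{SE}_a$ if $c=(a,-)$. Class $c$ is empty exactly when both $\mathsf A_cp$ and $\mathsf A_c\neg p$ fail. If it is nonempty, then, for the pattern of $[\![p]\!]$,
$$
\begin{aligned}
\mathsf A_cp&\iff \mathrm{hi}_c\ge\tfrac12, &\qquad \mathsf E_cp&\iff \mathrm{hi}_c=1,\\
\neg\mathsf E_c\neg p&\iff \mathrm{lo}_c\ge\tfrac12, & \neg\mathsf A_c\neg p&\iff \mathrm{lo}_c=1.
\end{aligned}\tag{1}
$$
We call these $8n$ formulae ***thresholds***. Their truth values and the pattern determine each other. Thus, for each pattern $\tau$, some Boolean combination $\chi_\tau(p)$ of thresholds says that $[\![p]\!]$ has pattern $\tau$. The one-step modalities are the Boolean combinations of thresholds or, equivalently, the Boolean functions of the pattern.

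Consider the following kinds of assignments of intervals, with endpoints in $\{0,\frac12,1\}$, to all $2n$ classes:

- *constant*: all endpoints are $1$, or all endpoints are $0$;
- *upper*: no endpoint is $0$, and each agent has an endpoint $\frac12$;
- *lower*: no endpoint is $1$, and each agent has an endpoint $\frac12$;
- *dictatorial*: one agent has both $0$ and $1$ among its endpoints, and all endpoints of the other agents are $\frac12$.

The only overlap is the assignment $\mu$ with all endpoints $\frac12$, which is both upper and lower.

**Definition 6.** Let $\tau$ be of one of these kinds, and let $x,y$ be states. A state ***plays the game*** $G(\tau;x,y)$ if the following holds.

1. Each agent has four actions, one for each of its endpoints. Their names do not depend on the agent or on $\tau$. The two actions for class $(a,+)$ are the permitted ones.
2. An action has the *label* $\{x\}$, $\{x,y\}$, or $\{y\}$ when its endpoint is $1$, $\frac12$, or $0$, respectively.
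3. The outcome set of a profile is the intersection of its labels.

These intersections are nonempty because endpoints $0$ and $1$ never belong to different agents.

**Lemma 1.** *The set $T$ consists exactly of the four kinds above, and $|T_R|\le|T|=2\cdot8^n+19n+1$ for each $R$. In a state that plays $G(\tau;x,y)$, any set containing $x$ but not $y$ has pattern $\tau$.*

*Proof.* Actions of two different agents cannot have values $1$ and $0$, because a profile containing both has an outcome. Hence, a pattern in $T$ in which both values occur is dictatorial. Suppose that $0$ does not occur. If all actions of some agent have value $1$, then every outcome is in $X$, and the pattern is constant. Otherwise, the pattern is upper. The case where $1$ does not occur is symmetric.

Conversely, in $G(\tau;x,y)$ the possible outcomes of an action are exactly the elements of its label. This is immediate if $\tau$ is constant. Otherwise, it holds because every other agent has a label containing $x$ and a label containing $y$. This proves the last statement and shows that all four kinds occur.

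In an upper pattern, each class has three possible intervals, and an agent cannot have $[1,1]$ twice. So there are $8^n$ upper patterns, and as many lower ones. Of the $36$ pairs of intervals, $36-9-9+1=19$ have both $0$ and $1$ as endpoints. Therefore, $|T|=2+(2\cdot8^n-1)+19n$.

Finally, giving each unregulated agent a forbidden copy of each of its actions extends any pattern in $T_R$ to a pattern in $T$. Thus, $|T_R|\le|T|$. ∎

Put $k_n=\lceil3n/2\rceil+1$, so that $2k_n$ is the least even integer that is at least $3n+2$. Then
$$2^{3n+1}<|T|\le4^{k_n}-2^{k_n}.\tag{2}$$
For $n=1$, the second inequality reads $36\le56$. For $n\ge2$, it follows from $|T|\le3\cdot8^n\le\frac34\cdot4^{k_n}$.

## 4 Smallest Bases

The lower bounds in this section rest on frames that are too small for nested connectives to gather extra information. For $\tau\in T$, the frame $F_\tau$ has two states. State $u$ plays $G(\tau;u,v)$, and state $v$ plays $G(\mu;v,v)$.

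**Lemma 2.** *Let $C$ be an $r$-ary connective and $X_1,\dots,X_r\subseteq\{u,v\}$.*

1. *Whether $v\in C^{F_\tau}(X_1,\dots,X_r)$ depends only on which $X_i$ contain $v$, and not on $\tau$.*
2. *If no $X_i$ is a singleton, then $C^{F_\tau}(X_1,\dots,X_r)$ is not a singleton and does not depend on $\tau$.*

*Proof.* The state $v$ alone forms a frame $F_\circ$ that does not depend on $\tau$. Both the inclusion $F_\circ\to F_\tau$ and the constant map $F_\tau\to F_\circ$ are morphisms. Definition 3 gives item 1 for the former and item 2 for the latter. ∎

**Definition 7.** The ***$B$-code*** of $\tau\in T$ lists the truth values of the statements $u\in C^{F_\tau}(X_1,\dots,X_r)$, for all $C\in B$ and all tuples in which some $X_i$ is a singleton.

A connective of arity $r$ contributes $4^r-2^r$ bits to the code.

**Lemma 3.** *If $B$ is adequate, then different patterns in $T$ have different $B$-codes.*

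*Proof.* Suppose that $\tau$ and $\tau'$ have the same code. By Lemma 2, $C^{F_\tau}=C^{F_{\tau'}}$ for each $C\in B$. Let $\pi(p)=\{u\}$, and let all other variables be false everywhere. By induction, each $B$-formula has the same truth set in the two systems. By adequacy, so does $\chi_\tau(p)$. It holds at $u$ in $F_\tau$, and hence at $u$ in $F_{\tau'}$. Thus, $\tau=\tau'$ by Lemma 1. ∎

### 4.1 Agent-Indexed Modalities

An *agent-indexed modality* is a family $(C_a)_{a\in\mathcal A}$ of modalities that treats agents alike. Formally, $C_{\rho(a)}^{\rho F}=C_a^F$, where $\rho F$ is the frame $F$ with its agents renamed by a permutation $\rho$. Note that $C_a$ may refer to agents other than $a$.

The modality $\mathsf N$ below carries out the idea from the introduction. It asks the question $\mathsf{WA}$ only when the answer cannot be predicted. Otherwise, it asks a non-contingency version of $\mathsf{SA}$:
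$$
\begin{aligned}
\mathsf K_a\varphi&:=\mathsf{WE}_a\neg\varphi\wedge\neg\mathsf{WE}_a\varphi,\\
\mathsf N_a\varphi&:=(\mathsf K_a\varphi\wedge\mathsf{WA}_a\varphi)\vee\big(\neg\mathsf K_a\varphi\wedge(\mathsf{SA}_a\varphi\vee\mathsf{SA}_a\neg\varphi)\big).
\end{aligned}
$$

**Theorem 1 (three, but not two).** *The agent-indexed modalities $\mathsf{WE}$, $\mathsf{SE}$, and $\mathsf N$ form a basis. No two agent-indexed modalities are adequate.*

*Proof.* If $\mathsf K_a\varphi$ fails, then either some permitted action of $a$ ensures $\varphi$, or none ensures $\neg\varphi$. In both cases, $\mathsf{WA}_a\varphi$ holds. Hence,
$$\mathsf{WA}_a\varphi\equiv\neg\mathsf K_a\varphi\vee\mathsf N_a\varphi .$$
Next, $\mathsf{SA}_a\varphi$ implies $\mathsf{SE}_a\varphi$. Also, $\mathsf{SE}_a\varphi\wedge\mathsf{SA}_a\neg\varphi$ implies that $a$ has no forbidden action. So $\mathsf{SA}_a\varphi\equiv\mathsf{SE}_a\varphi\wedge(\mathsf{SA}_a\varphi\vee\mathsf{SA}_a\neg\varphi)$. As $\mathsf K_a\varphi$ and $\mathsf K_a\neg\varphi$ exclude each other,
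$$\mathsf{SA}_a\varphi\equiv\mathsf{SE}_a\varphi\wedge\big((\neg\mathsf K_a\varphi\wedge\mathsf N_a\varphi)\vee(\mathsf K_a\varphi\wedge\mathsf N_a\neg\varphi)\big).$$
Since $\mathsf K$ uses only $\mathsf{WE}$, this proves the first statement.

For the second, consider the patterns in $T$ that give all agents the same pair of intervals. They include two constant, eight upper, and eight lower patterns, with $\mu$ counted twice. So there are at least $17$ of them. For each such $\tau$, renaming agents leaves $F_\tau$ unchanged. Hence, $C_a^{F_\tau}=C_b^{F_\tau}$ for all agents $a,b$ and each agent-indexed modality $C$. With two such modalities, these patterns have at most $2^4=16$ codes. By Lemma 3, the two are not adequate. ∎

### 4.2 Arbitrary Modalities

Without indexing, information about different agents can share a modality.

**Theorem 2 (least number).** *Every adequate set of modalities has at least $\lceil3n/2\rceil+1$ members. There is a basis of exactly this many one-step modalities.*

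*Proof.* With $k$ modalities, a code has $2k$ bits. By Lemma 3 and statement (2), adequacy implies $2k\ge3n+2$, so $k\ge k_n$.

For the construction, let $k=k_n$.

**Claim 1.** *There are maps $g_R:T_R\to\{0,1\}^k$, for $R\subseteq\mathcal A$, such that each map $\tau\mapsto(g_R(\tau),g_R(\bar\tau))$ is injective and the words $g_R(\mathbf 1_R)$ are pairwise different.*

*Proof of Claim.* If $\tau=\bar\tau$, then every interval of $\tau$ is $[\frac12,\frac12]$ or $[0,1]$, and at most one agent has the latter. So $T_R$ has at most $3n+1<2^k$ such patterns. Give them pairwise different words.

The other patterns form at most $|T|/2\le\binom{2^k}{2}$ pairs $\{\tau,\bar\tau\}$, by Lemma 1 and statement (2). Give each pair its own two-element set of words, and assign one of these words to $\tau$ and the other to $\bar\tau$.

This yields injectivity, which survives composing $g_R$ with any permutation of $\{0,1\}^k$. Since $k\ge n$, the permutations can be chosen to make the words $g_R(\mathbf 1_R)$ pairwise different. ⊠

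For $j\le k$, let $C_jp$ be the disjunction of $\chi_\tau(p)$ over all $R$ and all $\tau\in T_R$ such that bit $j$ of $g_R(\tau)$ is $1$. In any state, the values of the formulae $C_j\top$ determine $R$. Then the values of $C_jp$ and $C_j\neg p$ determine the pattern of $[\![p]\!]$. Thus, each of Shi's modalities applied to $p$ is equivalent to a Boolean combination of these $3k$ formulae. ∎

For example, two agents need four modalities instead of eight.

### 4.3 Arbitrary Arities

For other arities, a second constraint appears, because the connectives must also be able to tell which agents are regulated. There are no further constraints.

**Theorem 3 (all lists of arities).** *For integers $r_1,\dots,r_k\ge0$, the following are equivalent:*

1. *some list of connectives with these arities is a basis;*
2. *some list of connectives with these arities is adequate;*
3. $\sum_j2^{r_j}\ge n$ *and* $\sum_j(4^{r_j}-2^{r_j})\ge3n+2$.

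The proof is in Appendix A. As a special case, a single binary connective suffices exactly when $n\le3$. For $n\ge5$, the least arity of a single adequate connective is $\lceil\log_2n\rceil$.

## 5 Weak and Strong Bases

A modality $C$ is *monotone* if $X\subseteq Y$ always implies $C^F(X)\subseteq C^F(Y)$. It is *antitone* if $X\subseteq Y$ always implies the reverse inclusion. These are the semantic forms of the rules by which Shi [2024] identifies weak and strong permissions. We show that no saving is possible with such modalities.

Order $T$ by comparing corresponding endpoints. A map $\kappa:T\to2^Z$ is ***orderly*** if $\kappa(\tau)\subseteq\kappa(\tau')$ whenever $\tau\le\tau'$ and the two patterns are both upper or both lower. An injective code needs only about $3n$ bits, but an orderly one needs far more.

**Lemma 4.** *If $Z$ is finite and $\kappa:T\to2^Z$ is injective and orderly, then $|Z|\ge8n$.*

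*Proof.* Let $P_m$ be the set of partial functions from an $m$-element set to $\{+,-\}$, ordered by extension.

**Claim 2.** *If $f:P_m\to2^Z$ is injective and order-preserving, then $|Z\setminus f(\varnothing)|\ge2m$.*

*Proof of Claim.* We use induction on $m$, the case $m=0$ being trivial. There are $2m$ functions $g$ defined at exactly one point. The sets $f(g)\setminus f(\varnothing)$ are nonempty and pairwise different. If all are singletons, the claim follows. Otherwise, $|f(g)\setminus f(\varnothing)|\ge2$ for some such $g$. The extensions of $g$ form a copy of $P_{m-1}$, so $|Z\setminus f(g)|\ge2m-2$ by the induction hypothesis. Adding the two bounds proves the claim. ⊠

Start from $\mu$ and raise the $2n$ endpoints $\mathrm{hi}_c$ to $1$, one at a time. This is a strictly increasing chain of upper patterns. It ends in the pattern $\nu$ whose intervals are all $[\frac12,1]$. Hence, $\kappa(\mu)\subseteq\kappa(\nu)$ and $|\kappa(\nu)\setminus\kappa(\mu)|\ge2n$.

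For a partial function $g$ from $\mathcal A$ to $\{+,-\}$, obtain $\nu_g$ from $\nu$ by giving each class $(a,g(a))$ the interval $[1,1]$. Every agent keeps an endpoint $\frac12$, so $\nu_g$ is upper. Claim 2, applied to $g\mapsto\kappa(\nu_g)$, gives $|Z\setminus\kappa(\nu)|\ge2n$. Therefore, $|Z\setminus\kappa(\mu)|\ge4n$.

The map $\tau\mapsto Z\setminus\kappa(\bar\tau)$ is also injective and orderly. The same argument applied to it gives $|\kappa(\mu)|\ge4n$. ∎

Monotonicity compares two sets in one frame, while codes compare different frames. The next lemma connects the two.

**Lemma 5.** *Let $C$ be a monotone modality, and let $\tau\le\tau'$ be both upper or both lower. Then*

1. *$u\in C^{F_\tau}(\{u\})$ implies $u\in C^{F_{\tau'}}(\{u\})$;*
2. *$u\in C^{F_{\tau'}}(\{v\})$ implies $u\in C^{F_\tau}(\{v\})$.*

*Proof.* We build a frame $H$ with states $u,w,v$ and morphisms $h:H\to F_\tau$ and $h':H\to F_{\tau'}$. Both maps fix $u$ and $v$, while $h(w)=v$ and $h'(w)=u$.

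State $v$ plays $G(\mu;v,v)$, and state $w$ plays $G(\tau';w,v)$. State $u$ has the actions of Definition 6, labelled as below. Its outcome sets are again the intersections of labels.

| Endpoint in $\tau$ and in $\tau'$ | Label | Image under $h$ | Image under $h'$ |
|---|---|---|---|
| $1,\ 1$ | $\{u\}$ | $\{u\}$ | $\{u\}$ |
| $\frac12,\ 1$ | $\{u,w\}$ | $\{u,v\}$ | $\{u\}$ |
| $\frac12,\ \frac12$ | $\{u,w,v\}$ | $\{u,v\}$ | $\{u,v\}$ |
| $0,\ \frac12$ | $\{w,v\}$ | $\{v\}$ | $\{u,v\}$ |
| $0,\ 0$ | $\{v\}$ | $\{v\}$ | $\{v\}$ |

Either only the first three rows or only the last three are used. So the labels are nested, and their intersections are nonempty and commute with images. The last two columns are the labels of $G(\tau;u,v)$ and $G(\tau';u,v)$. Thus, both morphism conditions hold at $u$. At $w$, the map $h$ sends every outcome to $v$, and $h'$ turns $G(\tau';w,v)$ into $G(\tau';u,v)$. At $v$, the conditions are immediate.

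By Definition 3, item 1 now says that $u\in C^H(\{u\})$ implies $u\in C^H(\{u,w\})$. Item 2 says that $u\in C^H(\{v\})$ implies $u\in C^H(\{w,v\})$. Both follow from monotonicity. ∎

**Theorem 4 (weak and strong permissions).** *An adequate set of modalities, each of which is monotone or antitone, has at least $4n$ members.*

*Proof.* Let $B$ be such a set, which we may assume finite. Negating its antitone members, we may also assume that all are monotone. Define $\kappa(\tau)\subseteq B\times\{u,v\}$ by
$$\kappa(\tau)=\{(C,u)\mid u\in C^{F_\tau}(\{u\})\}\cup\{(C,v)\mid u\notin C^{F_\tau}(\{v\})\}.$$
This map is injective by Lemma 3 and orderly by Lemma 5. So $2|B|\ge8n$ by Lemma 4. ∎

Shi's modalities attain this bound. Their mutual undefinability follows by applying the theorem to their proper subsets.

## 6 Succinct Bases

The definitions in Theorem 1 repeat their argument, so unfolding nested modalities makes formulae grow quickly. Such repetition occurs with every set of fewer than $4n$ modalities.

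**Theorem 5 (definitions without repetition).** *Let $B$ be a set of modalities. If each of Shi's $4n$ modalities applied to $p$ is equivalent to a $B$-formula with one occurrence of $p$, then $|B|\ge4n$.*

The proof, another application of Lemma 4, is in Appendix B.

A translation need not work by unfolding definitions. For one-step modalities, we can bound all translations. Such a modality $C$ gives a function $f_C:T\to\{0,1\}$. Let $O$ be one of the $4n$ modalities $\mathsf A_c,\mathsf E_c$. We call $C$ a ***variant*** of $O$ if one of the functions $\tau\mapsto f_C(\tau)$ and $\tau\mapsto f_C(\bar\tau)$ equals $f_O$ or $1-f_O$. In other words, in states where all agents are regulated, $Cp$ agrees with a fixed one of $Op$, $\neg Op$, $O\neg p$, and $\neg O\neg p$.

**Theorem 6 (exponential cost).** *Let $B$ be a set of $k\ge1$ one-step modalities, none of which is a variant of $O$. Every $B$-formula equivalent to the $m$-fold iterate $O^mp$ has at least $\left(1+\frac1{2k-1}\right)^m$ occurrences of $p$.*

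*Proof.* Call the $2k$ functions $\tau\mapsto f_C(\tau)$ and $\tau\mapsto f_C(\bar\tau)$, for $C\in B$, *views*. For each view $f$, fix a pair $(\tau,\tau')$ of patterns in $T$ such that
$$f_O(\tau)=1,\qquad f_O(\tau')=0,\qquad f(\tau)=f(\tau').\tag{3}$$
Such a pair exists. Otherwise, as $f_O$ takes both values, $f$ would be constant on $f_O^{-1}(1)$ and take the opposite value on $f_O^{-1}(0)$. Then $B$ would contain a variant of $O$.

We build a random transition system with states $z$ and $x_i,y_i$ for $0\le i\le m$. States $z,x_0,y_0$ play $G(\mu;z,z)$. For each $i\ge1$ independently, choose one of the $2k$ views uniformly, and let $(\tau_i,\tau_i')$ be its pair. State $x_i$ plays $G(\tau_i;x_{i-1},y_{i-1})$, and state $y_i$ plays $G(\tau'_i;x_{i-1},y_{i-1})$. Variable $p$ holds only at $x_0$, and the other variables hold nowhere.

A formula *splits level $i$* if it has different values at $x_i$ and $y_i$. By statement (3), Lemma 1, and induction, $O^ip$ is true at $x_i$ and false at $y_i$. So a $B$-formula $\varphi\equiv O^mp$ always splits level $m$. Observe the following.

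- If a negation or a disjunction splits level $i$, then so does one of its immediate subformulae.
- If $C\psi$ splits level $i$, then $i\ge1$ and $\psi$ splits level $i-1$. Otherwise, $[\![\psi]\!]$ would have the same pattern at $x_i$ and $y_i$.
- The only atomic formula that splits a level is $p$, and it splits only level $0$.

Descending from $\varphi$, we therefore reach an occurrence of $p$ that is *successful* in the following sense. It lies inside exactly $m$ modal subformulae $C_1\psi_1,\dots,C_m\psi_m$, listed from the innermost, and $C_i\psi_i$ splits level $i$ for each $i$.

Now fix an occurrence of $p$ inside exactly $m$ modal subformulae. Let $E_i$ be the event that its $C_i\psi_i$ splits level $i$. Condition on the choices at levels below $i$. They determine $E_1,\dots,E_{i-1}$ and the values of $\psi_i$ at $x_{i-1}$ and $y_{i-1}$.

If these values agree, then $E_i$ fails. If they differ, then the values of $C_i\psi_i$ at $x_i$ and $y_i$ are $f(\tau_i)$ and $f(\tau'_i)$, for a view $f$ that is already determined. With probability at least $1/(2k)$, level $i$ uses the pair of $f$, and then $E_i$ fails by statement (3).

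Hence, each occurrence is successful with probability at most $(1-\frac1{2k})^m$. Since some occurrence is always successful, there are at least $(1-\frac1{2k})^{-m}$ occurrences. ∎

**Corollary 1.** *For each basis $B$ of fewer than $4n$ one-step modalities, there is a modality $O$ among $\mathsf A_c,\mathsf E_c$ such that, for all $m$, every $B$-formula equivalent to $O^mp$ has size at least $(1+\frac1{8n})^m$.*

*Proof.* First, the $8n$ thresholds are pairwise different on $T$. The pattern $\mu$ separates those of the form "$\ge\frac12$" from those of the form "$=1$". The latter are separated from each other by changing one interval of $\mu$ to $[\frac12,1]$ or $[1,1]$. The former are separated by the mirrors of these patterns.

Suppose that $C$ is a variant of both $O$ and $O'$. Both $f_O$ and $f_{O'}$ take the value $1$ on the all-$1$ pattern and $0$ on the all-$0$ pattern. So $f_{O'}$ is either $f_O$ or $\tau\mapsto1-f_O(\bar\tau)$. The second function is a threshold on an endpoint $\mathrm{lo}_c$, whereas $f_{O'}$ is a threshold on an endpoint $\mathrm{hi}_{c'}$. Hence, $f_{O'}=f_O$ and $O'=O$.

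Thus, some $O$ has no variant in $B$, and Theorem 6 applies. ∎

## 7 Conclusion and Future Research

Mutual undefinability does not make the four agentive permissions a smallest basis. Three agent-indexed modalities suffice, and so do $\lceil3n/2\rceil+1$ modalities in total. Both numbers are optimal. However, a basis with fewer than $4n$ modalities must contain an operator that is neither a weak nor a strong permission, and it must repeat the argument in some definition. If it is one-step, it is also exponentially less succinct.

We leave two questions open. The first is whether Corollary 1 extends to modalities that inspect the current state or look several steps ahead. For these, Theorem 5 excludes only definitions without repetition. The second is how the least size of a basis falls from $4n$ to $\lceil3n/2\rceil+1$ as more of its members are allowed to be neither monotone nor antitone.

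# Technical Appendix

## A Proof of Theorem 3

Item 1 implies item 2 by definition.

**Item 2 implies item 3.** A code has $\sum_j(4^{r_j}-2^{r_j})$ bits. So the second inequality follows from Lemma 3 and statement (2).

For the first inequality, consider, for each $R\subseteq\mathcal A$, a one-state frame in which exactly the agents in $R$ are regulated. Let all variables be false. On such a frame, a connective of arity $r$ is a truth table with $2^r$ entries. If two of these frames gave the same tables for all connectives in the list, they would agree on every formula built from the list. However, any two of them disagree on some formula $\mathsf{SA}_a\top$. Thus, $2^{\sum_j2^{r_j}}\ge2^n$.

**Item 3 implies item 1.** Let
$$U=\{(j,b)\mid j\le k,\ b\in\{0,1\}^{r_j}\},\qquad V=\{(j,b,d)\mid j\le k,\ b,d\in\{0,1\}^{r_j},\ b\ne d\}.$$
Since $|U|\ge n$, we can choose pairwise different words $e_R\in\{0,1\}^U$ for $R\subseteq\mathcal A$. The number $|V|$ is even and at least $3n+2$, so $|V|\ge2k_n$. Then $|T_R|\le2^{|V|}$ by Lemma 1 and statement (2). Choose injections $g_R:T_R\to\{0,1\}^V$, each with one prescribed value:
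$$g_R(\mathbf 1_R)(j,b,d)=e_R(j,b)\quad\text{for all }(j,b,d)\in V.\tag{4}$$

We define $C_j(p_1,\dots,p_{r_j})$ in a state $s$. The *colour* of a state is the vector of truth values of $p_1,\dots,p_{r_j}$ there. Let $b$ be the colour of $s$, and let $R$ be the set of agents regulated in $s$. Let $Y$ be the set of colours other than $b$ that occur among the outcomes in $s$.

1. If $Y=\varnothing$, the value of $C_j$ is $e_R(j,b)$.
2. If $Y=\{d\}$, its value is $g_R(\tau)(j,b,d)$, where $\tau$ is the pattern in $s$ of the set of states of colour $b$.
3. If $|Y|\ge2$, its value is $0$.

This connective is definable in $\Phi$. Indeed, having colour $b$ is expressed by a conjunction $\gamma_b$ of literals. An outcome of colour $d$ exists exactly when $\mathsf{WA}_a\gamma_d\vee\neg\mathsf{SA}_a\gamma_d$ holds, for any fixed agent $a$. The formulae $\chi_\tau(\gamma_b)$ identify $\tau$ and $R$.

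It remains to prove adequacy. Applying $C_j$ to the Boolean constants given by $b$ yields $e_R(j,b)$. So these variable-free formulae determine $R$.

For $(j,b,d)\in V$, form $\psi_{j,b,d}(p)$ by applying $C_j$ to the following arguments. Argument $i$ is $\top$, $\bot$, $p$, or $\neg p$ when $(b_i,d_i)$ is $(1,1)$, $(0,0)$, $(1,0)$, or $(0,1)$, respectively. Then the states satisfying $p$ have colour $b$, and all other states have colour $d$.

Suppose that $p$ holds in $s$ and that $[\![p]\!]$ has pattern $\tau\in T_R$ there. Then the value of $\psi_{j,b,d}(p)$ in $s$ is $g_R(\tau)(j,b,d)$. This follows from case 2 if $\tau\ne\mathbf 1_R$, and from case 1 and statement (4) otherwise. As $g_R$ is injective, these values and $R$ determine $\tau$.

Hence, for each pattern $\tau$, the formula $p\wedge\chi_\tau(p)$ is equivalent to a formula $\beta_\tau(p)$ in the new connectives. Finally,
$$\chi_\tau(p)\equiv\beta_\tau(p)\vee\beta_{\bar\tau}(\neg p),$$
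and each of Shi's modalities applied to $p$ is equivalent to a disjunction of formulae $\chi_\tau(p)$. ∎

## B Proof of Theorem 5

We may assume that $B$ is finite. By adding negations, each threshold $\theta$ is equivalent to a $B$-formula $\varphi_\theta$ with one occurrence of $p$. Evaluate it in $F_\tau$, with $\pi(p)=\{u\}$ and all other variables false everywhere. Every threshold is false at $v$. Hence,
$$[\![\varphi_\theta]\!]\text{ is a singleton}\iff\tau\text{ satisfies }\theta.\tag{5}$$
Let $Z=B\times\{\{u\},\{v\}\}$ and
$$\sigma(\tau)=\{(C,X)\in Z\mid C^{F_\tau}(X)\text{ is a singleton}\}.$$

**Claim 3.** *For each threshold $\theta$, there is a set $Q_\theta\subseteq Z$ such that a pattern $\tau\in T$ satisfies $\theta$ if and only if $Q_\theta\subseteq\sigma(\tau)$.*

*Proof of Claim.* Let $p=\psi_0,\psi_1,\dots,\psi_\ell=\varphi_\theta$ be the subformulae containing $p$, listed from the innermost. By Lemma 2 and induction:

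- each subformula without $p$ has truth set $\varnothing$ or $\{u,v\}$, independently of $\tau$;
- whether $v\in[\![\psi_i]\!]$ does not depend on $\tau$, so there is a fixed singleton $X_i$ that equals $[\![\psi_i]\!]$ whenever the latter is a singleton;
- if $[\![\psi_i]\!]$ is not a singleton, then neither is $[\![\psi_{i+1}]\!]$.

Suppose that $[\![\psi_i]\!]=X_i$, and consider $\psi_{i+1}$.

*Case 1:* it is a negation. Then its truth set is a singleton.

*Case 2:* it is a disjunction. The other disjunct must have an empty truth set. Otherwise, $[\![\varphi_\theta]\!]$ would never be a singleton, contrary to statement (5) for the all-$1$ pattern. So $[\![\psi_{i+1}]\!]$ is a singleton.

*Case 3:* it is $C\psi_i$. Then its truth set is a singleton exactly when $(C,X_i)\in\sigma(\tau)$.

Let $Q_\theta$ consist of the pairs $(C,X_i)$ from Case 3. The claim follows from statement (5). ⊠

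Define $\kappa(\tau)$ as the union of the sets $Q_\theta$ over all thresholds $\theta$ that $\tau$ satisfies. By statement (1), raising endpoints preserves each threshold, so $\kappa$ is orderly.

By Claim 3, $\kappa(\tau)\subseteq\sigma(\tau)$. Using the claim again, $\tau$ satisfies $\theta$ if and only if $Q_\theta\subseteq\kappa(\tau)$. Since the thresholds determine the pattern, $\kappa$ is injective. Lemma 4 now gives $2|B|=|Z|\ge8n$. ∎
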